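\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bbX}{\mathbb{X}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calU}{\mathcal{U}}

\title{A Short Proof of Risk Bounds for the\\ Banding Post-Processed Posterior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the near minimax theorem of Lee, Lee and Lee for the banding post-processed posterior, in a corrected and sharpened form. The data are $n\ge 8$ centered normal vectors in dimension $p$. Their covariance is $k$-banded with eigenvalues in $[M_1,M_0]$, and $k+\log p=O(n)$. Suppose that the inverse-Wishart prior has degree of freedom $\nu_n>2p$ and a scale matrix in the same banded class, and that the adjustment parameter is at most $M_1$. We show that the P-risk under the squared spectral norm is $O\{(k+\log p)/n+(\nu_n-2p)^2/n^2\}$. The factor $(\log k)^2$ of the original bound disappears. The second term is missing from the 2020 statement, and we show that it is necessary when $p\ge2$ and $M_0>M_1$. The posterior enters the proof through one integration by parts. A single second moment calculation gives the minimax lower bound of order $(k+\log p)/n$ when $k\le p$ and $M_0>M_1$.
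\end{abstract}

\section{Introduction}\label{sec:intro}

In this paper, we simplify the minimax analysis of the post-processed posterior for banded covariances. The procedure is due to \citet{lll2020}. It draws a matrix from the unrestricted inverse-Wishart posterior, deletes the entries more than $k$ places from the diagonal, and adds a multiple of the identity if the smallest eigenvalue is too small.

The main theorem of \citet{lll2020} concerns $n$ normal observations in dimension $p$, with $k+\log p=O(n)$. It bounds the expected posterior squared spectral norm error, over $k$-banded covariances with bounded spectrum, by a constant multiple of
\begin{equation}\label{eq:eta}
\eta_n=(\log k)^2\,\frac{k+\log p}{n}.
\end{equation}
A companion theorem gives a minimax lower bound of order $(k+\log p)/n$. Our references are to the 2020 arXiv version. Its proofs are in a separate supplement, which we have not seen, and we have not checked the statements of the journal version.

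In the frequentist literature, \citet{bickel2008} studied the banded sample covariance, and \citet{cai2010} found the minimax rate for bandable covariances by tapering. \citet{xiao2014} showed that banding attains that rate too. They split the banded matrix into blocks, cover each block by a net, and apply a tail bound for normal quadratic forms. \citet{huang2026} obtained bounds of this kind for dependent data, and \citet{bien2016} gave a lower bound for nearly banded matrices. These papers do not treat a posterior draw.

A posterior draw is harder to control, because the inverse-Wishart distribution has only finitely many moments. The usual remedy is to show that the inverse of the draw is concentrated on an event of high probability, and to invert it there \citep{lee2018,silin2017}. A risk bound then needs a further estimate on the complementary event. Banding adds a second difficulty, since it can enlarge the spectral norm by a factor of order $\log k$ \citep{bhatia2000}. Tapering does not, and \citet{lll2021} analyzed tapered posterior draws, but that is a different procedure.

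Our proof avoids both difficulties with one observation. For a fixed symmetric $H$, the centered statistic $\tr(H\Sigma)$ is proportional to the derivative of the log posterior density of $\Sigma^{-1}$ in the direction $H$. One integration by parts therefore bounds its moments by those of $\tr(H\Sigma H\Sigma)$. The same inequality with $H$ of rank one controls the latter quantity. We let the band operation act on $H$ rather than on $\Sigma$. This costs nothing, because only the Frobenius norm of $H$ matters. The proof thus needs no tail bound for Wishart eigenvalues, no distribution theory for inverse-Wishart submatrices, no exceptional event, and no estimate of the norm of the band operation.

The tools have earlier sources. The reduction to blocks and nets is that of \citet{xiao2014}. The integration by parts is a case of the Stein--Haff identity \citep{haff1979}, which we derive directly. Passing from a Stein identity to moments by H\"older's inequality is a known device \citep{chatterjee2007,ledoux2015}. The lower bound uses a random rank one perturbation, as in \citet{berthet2013} and \citet{cai2015}, and a Cauchy--Schwarz step in the manner of \citet{brown1996}. Our contribution is to reduce the whole posterior analysis to that one identity, which also removes the factor $(\log k)^2$.

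The original upper bound needs one correction. Its hypotheses allow the prior degree of freedom $\nu_n$ to be as large as $2p+n/4$. The posterior then has a bias that does not vanish, and the stated bound is false. For $k\ge2$, $p\ge2$ and a parameter space with more than one element, we show that under those hypotheses the bound holds if and only if $(\nu_n-2p)^2/n^2=O(\eta_n)$. The choice $\nu_n=2p+3$ used by \citet{lll2020} satisfies this condition.

Section \ref{sec:ppp} recalls the procedure, Section \ref{sec:prop} states the results, and Section \ref{sec:conc} concludes. All proofs are in the supplementary material at the end of this paper.

\section{Post-Processed Posterior}\label{sec:ppp}

Let $\bbX_n=(X_1,\ldots,X_n)^T$ consist of independent $N_p(0,\Sigma_0)$ vectors, and put $S_n=n^{-1}\sum_{i}X_iX_i^T$. We write $\calC_p$ for the cone of $p\times p$ positive definite matrices, $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $x_+=x\vee0$. For an integer $k\ge1$, the band operation is $B_k(G)=\{g_{ij}I(|i-j|\le k)\}$. Given constants $0<M_1\le M_0<\infty$, the parameter space is
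\[
\calB_{p,k}=\{\Sigma\in\calC_p:\ B_k(\Sigma)=\Sigma,\ M_1\le\lambda_{\min}(\Sigma),\ \lambda_{\max}(\Sigma)\le M_0\}.
\]
For $A\in\calC_p$ and $\nu>2p$, the distribution $IW_p(A,\nu)$ has density proportional to $(\det\Sigma)^{-\nu/2}\exp\{-\tr(\Sigma^{-1}A)/2\}$ on $\calC_p$. The procedure of \citet{lll2020} is the following.

\begin{enumerate}
\item[Step 1.] (Initial posterior) With the initial prior $\pi^i=IW_p(A_n,\nu_n)$, draw
\[
\Sigma\mid\bbX_n\sim IW_p(A_n+nS_n,\ \nu_n+n).
\]
\item[Step 2.] (Post-processing) With an adjustment parameter $\epsilon_n>0$, return
\[
B_k^{(\epsilon_n)}(\Sigma)=B_k(\Sigma)+\big[\epsilon_n-\lambda_{\min}\{B_k(\Sigma)\}\big]_+I_p .
\]
\end{enumerate}
Throughout, we use the abbreviations
\[
\delta_n=\nu_n-2p>0,\qquad m=n+\delta_n-2,\qquad \bar\Sigma=\frac{A_n+nS_n}{m}.
\]
For $n\ge2$, the matrix $\bar\Sigma$ is the mean of the initial posterior.

\section{Properties of Post-Processed Posterior}\label{sec:prop}

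\subsection{Minimax Convergence Rates}

We compare procedures by the posterior risk, or P-risk, of \citet{lee2018}. For a prior $\pi$ on $\calC_p$ and a measurable post-processing function $f$, its largest value over the parameter space is
\[
R(\pi,f)=\sup_{\Sigma_0\in\calB_{p,k}}E_{\Sigma_0}\big\{E^{\pi}(\|f(\Sigma)-\Sigma_0\|^2\mid\bbX_n)\big\}.
\]
Let $R_n=R(\pi^i,B_k^{(\epsilon_n)})$. The integers $p$ and $k$ may depend on $n$, and $a_n\lesssim b_n$ means $a_n=O(b_n)$.

\begin{theorem}\label{thm:upper}
Suppose $n\ge8$, $k+\log p\le Kn$, $A_n\in\calB_{p,k}$ and $\nu_n>2p$. Then, for every $\epsilon_n>0$,
\[
R_n\le C\Big\{\frac{k+\log p}{n}+\frac{\delta_n^2}{n^2}+(\epsilon_n-M_1)_+^2\Big\},
\]
where $C$ depends only on $M_0$ and $K$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Suppose $M_0>M_1$, $k\le p$ and $k+\log p\le Kn$. Then
\[
\inf_{(\pi,f)}R(\pi,f)\ge c\,\frac{k+\log p}{n},
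\]
where $c>0$ depends only on $M_0$, $M_1$ and $K$.
\end{theorem}

When the hypotheses of both theorems hold with a fixed $K$, the banding post-processed posterior attains the minimax rate exactly, provided that $\epsilon_n\le M_1$ and $\delta_n^2\lesssim n(k+\log p)$.

Theorem \ref{thm:lower} yields Theorem 3.2 of \citet{lll2020}, whose sample size condition gives $k+\log p\le Kn$ with $K=1\vee(M_0-M_1)^{-2}$. The conditions $M_0>M_1$ and $k\le p$ are implicit there. The parameter space is a single point if $M_0=M_1$, and it stops growing with $k$ once $k\ge p-1$.

\subsection{The Degree of Freedom of the Prior}

Theorem 3.1 of \citet{lll2020} asserts that $R_n\lesssim\eta_n$, with $\eta_n$ as in \eqref{eq:eta}, under the conditions
\begin{equation}\label{eq:cond}
A_n\in\calB_{p,k},\qquad
\frac n4\ge(M_0^{1/2}M_1^{-1}\log p)\vee k\vee\|A_n\|\vee\delta_n,\qquad
\epsilon_n^2\lesssim\eta_n .
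\end{equation}
Since $\eta_n=0$ for $k=1$, the assertion has to be read with $k\ge2$. The next result shows that $\delta_n$ must also be restricted further.

\begin{proposition}\label{prop:bias}
Suppose $n\ge2$ and $p\ge2$. For all $A_n\in\calC_p$, $\nu_n>2p$ and $\epsilon_n>0$,
\[
R_n\ge\frac{(M_0-M_1)^2}{4}\Big(\frac{\delta_n-2}{n+\delta_n-2}\Big)^2 .
\]
\end{proposition}

For example, take $M_0>M_1$, $p=3$, $k=2$, $A_n=M_1I_p$, $\epsilon_n=1/n$ and $\delta_n=n/4$. Then \eqref{eq:cond} holds for large $n$ and $\eta_n\to0$, but $\liminf_n R_n\ge(M_0-M_1)^2/100$. The corollary below recovers the original bound and shows that this bias is the only obstruction.

\begin{corollary}\label{cor:orig}
Suppose $k\ge2$ and \eqref{eq:cond} holds. If $\delta_n^2/n^2\lesssim\eta_n$, then $R_n\lesssim\eta_n$, with a constant depending only on $M_0$, $M_1$ and the constants implicit in the hypotheses. Conversely, if $p\ge2$, $M_0>M_1$ and $R_n\lesssim\eta_n$, then $\delta_n^2/n^2\lesssim\eta_n$.
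\end{corollary}

\section{Conclusion}\label{sec:conc}

We have derived the P-risk bound for the banding post-processed posterior from a net, a chi-square moment bound and one integration by parts. Under the conditions of Theorem \ref{thm:upper}, banding costs no factor $\log k$, and the prior degree of freedom contributes the term $(\nu_n-2p)^2/n^2$. We have not treated the separate theorem of \citet{lll2020} on credible sets for fixed $p$. The posterior moment inequality, Lemma \ref{lem:post}, makes no use of the band structure, so it may be useful for other post-processing functions.

\appendix
\section*{Supplementary Material}

\section{Proof of Theorem \ref{thm:upper}}

Fix $\Sigma_0\in\calB_{p,k}$. Let $E$ denote expectation over both the data and the posterior draw, and put $|Z|_r=(E|Z|^r)^{1/r}$. We write $E_X$ for $E(\cdot\mid\bbX_n)$. The first lemma contains all that we need about the posterior.

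\begin{lemma}\label{lem:post}
Let $r$ be an even integer with $2\le r\le n/4$. For a fixed symmetric matrix $H$, put $Y=\tr\{H(\Sigma-\bar\Sigma)\}$ and $V=\tr(H\Sigma H\Sigma)\ge0$. Then
\begin{equation}\label{eq:stein}
E_XY^r\le(2r/n)^{r/2}\,E_XV^{r/2}.
\end{equation}
Moreover, for every fixed $u\in\mathbb R^p$,
\begin{equation}\label{eq:rankone}
E_X(u^T\Sigma u)^r\le(4u^T\bar\Sigma u)^r .
\end{equation}
\end{lemma}

\begin{proof}
Fix the data and assume $H\ne0$. The substitution $\Omega=\Sigma^{-1}$ has Jacobian $(\det\Omega)^{-p-1}$, so $\Omega$ has density
\[
\rho(\Omega)\propto(\det\Omega)^{m/2}\exp\{-m\tr(\bar\Sigma\Omega)/2\},\qquad\Omega\in\calC_p .
\]
Let $P$ be a polynomial of degree at most $r$ in the entries of $\Sigma$. By Cramer's rule, $P\rho$ is a polynomial in $\Omega$ multiplied by $(\det\Omega)^{m/2-r}\exp\{-m\tr(\bar\Sigma\Omega)/2\}$. Since $m/2>r$ and $\bar\Sigma\in\calC_p$, the function $P\rho$ is integrable, and it vanishes on the boundary of $\calC_p$ and at infinity.

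Let $\partial$ be the derivative with respect to $\Omega$ in the direction $H$. From $\partial\log\det\Omega=\tr(H\Sigma)$ and $\partial\Sigma=-\Sigma H\Sigma$, we get
\[
\partial\rho=\frac m2\,Y\rho,\qquad\partial Y=-V .
\]
Integrating along the lines parallel to $H$ produces no boundary terms, so
\[
0=\int_{\calC_p}\partial(Y^{r-1}\rho)\,d\Omega=\frac m2E_XY^r-(r-1)E_X(Y^{r-2}V).
\]
Now $(r-1)/m\le(r-1)/(n-2)\le r/n$. H\"older's inequality gives
\[
E_XY^r\le\frac{2r}{n}\,(E_XY^r)^{1-2/r}(E_XV^{r/2})^{2/r},
\]
and \eqref{eq:stein} follows.

For $H=uu^T$ we have $V=(u^T\Sigma u)^2$. By \eqref{eq:stein} and $2r/n\le1/2$, the finite number $x=\{E_X(u^T\Sigma u)^r\}^{1/r}$ satisfies $x\le u^T\bar\Sigma u+2^{-1/2}x$. This implies \eqref{eq:rankone}.
\end{proof}

The second lemma is the standard moment bound for a weighted chi-square sum.

\begin{lemma}\label{lem:data}
If $2\le r\le n/4$ and $H$ is symmetric with $\|H\|_F\le1$, then
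\[
|\tr\{H(S_n-\Sigma_0)\}|_r\le2M_0(r/n)^{1/2}.
\]
\end{lemma}

\begin{proof}
The eigenvalues $\lambda_j$ of $\Sigma_0^{1/2}H\Sigma_0^{1/2}$ satisfy $\sum_j\lambda_j^2\le M_0^2$. Diagonalizing this matrix gives
\[
Z:=n\tr\{H(S_n-\Sigma_0)\}=\sum_{i=1}^n\sum_{j=1}^p\lambda_j(g_{ij}^2-1)
\]
with independent standard normal $g_{ij}$. For $|x|\le1/4$ we have $Ee^{x(g_{ij}^2-1)}=e^{-x}(1-2x)^{-1/2}\le e^{2x^2}$. Take $t=(r/n)^{1/2}/(2M_0)$. Then $|t\lambda_j|\le1/4$, so $Ee^{\pm tZ}\le e^{r/2}$. The inequality $|x|^r\le(r/e)^r(e^x+e^{-x})$ now gives $E|tZ|^r\le2e^{-r/2}r^r\le r^r$. Hence $|Z/n|_r\le r/(tn)$, as claimed.
\end{proof}

The third lemma is deterministic. It uses the usual $1/4$-net: the unit sphere of $\mathbb R^d$ contains a set $N$ of at most $9^d$ points such that $\|G\|\le2\max_{u\in N}|u^TGu|$ for every symmetric $d\times d$ matrix $G$ \citep[Lemmas 5.2 and 5.4]{vershynin2012}. For a unit vector $u\in\mathbb R^p$, put $H_u=B_k(uu^T)$, and note that $\|H_u\|_F\le1$.

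\begin{lemma}\label{lem:net}
There is a set $\calU$ of at most $81^kp$ unit vectors such that every symmetric $p\times p$ matrix $D$ satisfies
\begin{align}
\|B_k(D)\|&\le6\max_{u\in\calU}|\tr(H_uD)|,\label{eq:net1}\\
\max_{u\in\calU}\tr(H_uDH_uD)&\le4\max_{v\in\calU}(v^TDv)^2.\label{eq:net2}
\end{align}
\end{lemma}

\begin{proof}
Split $\{1,\ldots,p\}$ into consecutive intervals $J_1,\ldots,J_\ell$ of length $k$, the last possibly shorter. Put $I_a=J_a\cup J_{a+1}$, with $J_{\ell+1}=\emptyset$. For each $a\le\ell$ take a net as above for the unit vectors supported on $I_a$, and let $\calU$ be the union of these nets. If $G$ is symmetric, its principal submatrices $G_{I_a}$ satisfy
\begin{equation}\label{eq:blocks}
\max_a\|G_{I_a}\|\le2\max_{u\in\calU}|u^TGu| .
\end{equation}
The matrix $G=B_k(D)$ is block tridiagonal with respect to the $J_a$. For a unit vector $x$, therefore,
\[
|x^TGx|\le\max_a\|G_{I_a}\|\sum_{|a-b|\le1}\|x_{J_a}\|\,\|x_{J_b}\|\le3\max_a\|G_{I_a}\| .
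\]
Together with \eqref{eq:blocks} and $u^TB_k(D)u=\tr(H_uD)$, this proves \eqref{eq:net1}.

If $u$ is supported on $I_a$, then $H_u$ vanishes outside $I_a\times I_a$. Hence $\tr(H_uDH_uD)\le\|(H_u)_{I_a}D_{I_a}\|_F^2\le\|D_{I_a}\|^2$, and \eqref{eq:blocks} with $G=D$ proves \eqref{eq:net2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Put $s=k+\log p$, and let $r$ be the largest even integer not exceeding $\min(2s,n/4)$. Then $r\ge2$ and $r\ge\min(s,n/8)$, so $(\#\calU)^{1/r}\le81^{s/r}\le L:=81^{1\vee8K}$. Bounding a maximum of $r$th powers by their sum gives, for any random variables $Z_u$,
\begin{equation}\label{eq:max}
\Big|\max_{u\in\calU}|Z_u|\Big|_r\le L\max_{u\in\calU}|Z_u|_r .
\end{equation}
Write $\Sigma-\Sigma_0=D+\Delta$, where
\begin{equation}\label{eq:decomp}
D=(\Sigma-\bar\Sigma)+\frac nm(S_n-\Sigma_0),\qquad\Delta=\frac{A_n-(\delta_n-2)\Sigma_0}{m}.
\end{equation}

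For a unit vector $v$, Lemma \ref{lem:data} with $H=vv^T$ gives $|v^TS_nv|_r\le2M_0$. Thus $|v^T\bar\Sigma v|_r\le(1+2n)M_0/(n-2)\le3M_0$, and \eqref{eq:rankone} gives $|v^T\Sigma v|_r\le12M_0$. Now average \eqref{eq:stein} over the data, and apply \eqref{eq:net2} and \eqref{eq:max}. For every $u\in\calU$ we obtain
\[
|\tr\{H_u(\Sigma-\bar\Sigma)\}|_r\le2\Big(\frac{2r}{n}\Big)^{1/2}\Big|\max_{v\in\calU}v^T\Sigma v\Big|_r\le34LM_0\Big(\frac rn\Big)^{1/2}.
\]
Since $n/m\le4/3$, Lemma \ref{lem:data} then gives $|\tr(H_uD)|_r\le37LM_0(r/n)^{1/2}$. By \eqref{eq:net1}, \eqref{eq:max} and $2\le r\le2s$,
\begin{equation}\label{eq:variance}
\{E\|B_k(D)\|^2\}^{1/2}\le222L^2M_0(2s/n)^{1/2}.
\end{equation}

It remains to add the bias and the adjustment. Both $\Sigma_0$ and $\Delta$ are $k$-banded, so $B_k(\Sigma)-\Sigma_0=B_k(D)+\Delta$. Also $\lambda_{\min}\{B_k(\Sigma)\}\ge M_1-\|B_k(\Sigma)-\Sigma_0\|$. Therefore
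\[
\|B_k^{(\epsilon_n)}(\Sigma)-\Sigma_0\|\le2\|B_k(D)\|+2\|\Delta\|+(\epsilon_n-M_1)_+ .
\]
Square this and take expectations. The theorem follows from \eqref{eq:variance}, $\|\Delta\|\le2M_0(\delta_n+3)/n$ and $n^{-2}\le s/n$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

Put $s=k+\log p$ and $q=\lfloor p/k\rfloor\ge1$. Define $\theta>0$ by
\[
\theta^2=c_0\frac sn,\qquad c_0=\min\Big\{\frac18,\ \frac1{2K},\ \frac{(M_0/M_1-1)^2}{K}\Big\}.
\]
Then $\theta^2\le1/2$ and $M_1(1+\theta)\le M_0$. Since $p\le2kq\le e^kq$, we also have $n\theta^2\le s/8\le k/4+\log q$.

Choose uniformly one of $q$ fixed disjoint intervals of length $k$ in $\{1,\ldots,p\}$. Let $u$ have independent entries $\pm k^{-1/2}$, with equal probabilities, on that interval and zeros elsewhere. The matrices $\Sigma_*=M_1I_p$ and $\Sigma_u=M_1(I_p+\theta uu^T)$ belong to $\calB_{p,k}$. Let $\Lambda_u$ be the likelihood ratio of the sample under $\Sigma_u$ against $\Sigma_*$, and let $\Lambda$ be its average over $u$. A Gaussian integral gives
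\[
E_{\Sigma_*}(\Lambda_u\Lambda_v)=\det(I_p-\theta^2uu^Tvv^T)^{-n/2}=\{1-\theta^2(u^Tv)^2\}^{-n/2}\le e^{n\theta^2(u^Tv)^2}.
\]
Let $v$ be an independent copy of $u$. Then $u^Tv=0$ unless the two intervals coincide, which has probability $1/q$. In that case $u^Tv$ is distributed as the mean $\xi$ of $k$ independent random signs. With $g$ an independent standard normal variable,
\[
Ee^{k\xi^2/4}=Ee^{(k/2)^{1/2}g\xi}=E\cosh^k\{g/(2k)^{1/2}\}\le Ee^{g^2/4}=\sqrt2 .
\]
Since $\xi^2\le1$, it follows that
\[
E_{\Sigma_*}\Lambda^2\le1+q^{-1}Ee^{(k/4+\log q)\xi^2}\le1+\sqrt2<4 .
\]

Fix $(\pi,f)$, and put $R=R(\pi,f)$ and $T=f(\Sigma)$, where $\Sigma$ is a draw from the posterior under $\pi$. The law of $T$ given the data does not depend on the true covariance. In the inequality
\[
M_1\theta=\|\Sigma_u-\Sigma_*\|\le\|T-\Sigma_u\|+\|T-\Sigma_*\|,
\]
take expectations over the data and the draw under $\Sigma_u$, and then average over $u$. The Cauchy--Schwarz inequality gives
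\[
M_1\theta\le R^{1/2}+E_{\Sigma_*}(\Lambda\|T-\Sigma_*\|)\le3R^{1/2}.
\]
Hence $R\ge M_1^2c_0s/(9n)$. \qed

\section{Proofs of Proposition \ref{prop:bias} and Corollary \ref{cor:orig}}

\begin{proof}[Proof of Proposition \ref{prop:bias}]
Put $b=(M_0-M_1)/2$, and let $e_1,e_2$ be the first two coordinate vectors. Both matrices
\[
\Sigma_0=\frac{M_0+M_1}{2}I_p\pm b(e_1e_2^T+e_2e_1^T)
\]
belong to $\calB_{p,k}$. Post-processing leaves the $(1,2)$ entry of $\Sigma$ unchanged, and the matrix $D$ in \eqref{eq:decomp} has mean zero. The $(1,2)$ entry of $B_k^{(\epsilon_n)}(\Sigma)-\Sigma_0$ therefore has mean $\{(A_n)_{12}\mp(\delta_n-2)b\}/m$. For one of the two signs, this is at least $|\delta_n-2|b/m$ in absolute value. The spectral norm dominates every entry, so Jensen's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:orig}]
Condition \eqref{eq:cond} and $k\ge2$ give $n\ge8$ and $k+\log p\le Kn$ with $K=(1+M_1M_0^{-1/2})/4$. Also $(k+\log p)/n\le\eta_n/(\log2)^2$ and $(\epsilon_n-M_1)_+\le\epsilon_n$. The first assertion now follows from Theorem \ref{thm:upper}.

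For the converse, \eqref{eq:cond} gives $m\le5n/4$. By Proposition \ref{prop:bias},
\[
\frac{\delta_n^2}{n^2}\le\frac{2(\delta_n-2)^2+8}{n^2}\lesssim R_n+\frac1{n^2}\lesssim\eta_n .\qedhere
\]
\end{proof}

\end{document}
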